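# Cache Updating with Independent Markov Popularities: Approximability of the Age of Information and a Threshold at Bandwidth $N^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache stores $N$ time-sensitive files and can refresh $M$ of them per slot. The files' popularities follow known, independent Markov chains, and the cost is the average Age of Information (AoI) of the requested copies. We determine how well this problem can be approximated, up to a factor $N^\varepsilon$ in the relative error. A polynomial-time strategy is within a factor $1+O(N/M^{3/2})$ of optimal, with an absolute constant and no further assumption on the chains. For any polynomial-time computable bandwidth $M(N)\le N/2$, approximating the optimum within $1+N^{1-\varepsilon}/M^{3/2}$ is PSPACE-hard. Unless PSPACE = MA, no strategy run by a polynomial-size circuit attains this factor. The hard instances have periodic chains and polynomially large popularity swings. In the worst case, efficient near-optimal updating thus has a threshold at $M=N^{2/3}$. For stationary ergodic chains, we show unconditionally that the worst-case tightness of the Lagrangian relaxation has the same threshold.

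## I. Introduction and Problem Statement

A local cache serves copies of $N$ files that keep changing at a remote server. Its link to the server carries $M$ files per slot, so most copies are somewhat out of date. When popularities vary, the cache would like to refresh each file just before it is requested. We ask how well a computationally efficient cache can do this.

For constant popularities, the square-root law of [2] gives the download rates. Tang, Ciblat, Wang, Wigger and Yates [1] introduced Markov popularities. They solved the relaxation, in the sense of Whittle [3], in which the bandwidth constraint holds only on average, and they truncated its solution. The resulting strategy is asymptotically optimal for identical files (or finitely many classes), a fixed ratio $N/M$, and an ergodic controlled chain. This leaves open catalogues that are heterogeneous or much larger than the bandwidth.

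General results on restless bandits do not settle these cases: i) the $O(1/\sqrt N)$ gap of [4] allows heterogeneous arms, but needs a budget proportional to $N$, bounded rewards and a mixing assumption; ii) the $\tilde O(1/N)$ gap of [5] is for identical arms and a fixed horizon, under a uniqueness assumption; iii) the PSPACE-hardness proof of [6] uses general controlled transitions, whereas a download only resets an age and has no effect on popularity. The closest inapproximability result that we know concerns broadcast scheduling. Up to boundary effects, this is the time reversal of cache updating with $M=1$ and deterministic requests. Bansal et al. [7] give an $\tilde O(\log^{1.5}N)$ approximation and $\Omega(\log^{1/2-\varepsilon}N)$ hardness for it. We show that random popularities raise the hardness to $N^{1-\varepsilon}$.

The model is that of [1], with $N\ge2$ and $1\le M\le N$. Let $u_{n,t}\in\{0,1\}$ indicate a download of file $n$ in slot $t$. The AoI starts at $X_{n,1}=1$ and obeys
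$$X_{n,t+1}=1+(1-u_{n,t})X_{n,t}.$$
The popularity mode $R_{n,t}\in\{1,\dots,R\}$ is a Markov chain with matrix $P^n$, and mode $r$ brings $\omega_n(r)>0$ expected requests. The $N$ chains are independent, as in the analysis of [1]. They need not be identical, irreducible or aperiodic. All data are rational and listed explicitly. A strategy may randomize and may use the present and past modes.

**Problem 1 (Original problem).** Minimize
$$a_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E_\pi[\omega_n(R_{n,t})X_{n,t}]\quad\text{s.t.}\quad\sum_{n=1}^Nu_{n,t}\le M\quad\forall t.$$

Let $a^*$ be the optimal value and $\bar\omega=\lim_T\frac1T\sum_{t\le T}\sum_n\mathbb E[\omega_n(R_{n,t})]$ the total request rate. Since ages are at least one, $\bar\omega\le a^*$.

Our results are governed by $N/M^{3/2}$, for the following reason. Random fluctuations leave about $\sqrt M$ out of $M$ urgent files without a download, and each of them is served at an age of about $N/M$. Section II shows that an efficient strategy need never lose more than this. Section III shows that the loss can be avoidable in principle and yet intractable to avoid. Section IV determines the worst-case gap of the relaxation in [1] for ergodic chains, and Section V concludes. The lemmas are proved in the Appendix.

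## II. Problem Resolution

### A. A relaxed problem over a window

We cut time into windows of $H=N^3$ slots, with a uniformly random offset. At the start of a window we observe the modes $r_1,\dots,r_N$ and give every file a *virtual age* equal to one. We then solve a time-dependent form of the linear program of [1]. Here $\mu^n_{j,x,r}$ is the probability that file $n$ has virtual age $x$ and mode $r$ in slot $j$ of the window, and $\nu^n_{j,x,r}$ is the probability that it is also downloaded.

**Problem 2 (Window relaxation).** Minimize $\sum_{n,j,x,r}\omega_n(r)\,x\,\mu^n_{j,x,r}$, where $1\le x\le j\le H$, subject to $\mu^n_{1,1,r}=\mathbf 1\{r=r_n\}$, $0\le\nu\le\mu$, and
$$\mu^n_{j+1,1,r}=\sum_{x,r'}\nu^n_{j,x,r'}P^n_{r',r},\qquad \mu^n_{j+1,x+1,r}=\sum_{r'}(\mu^n_{j,x,r'}-\nu^n_{j,x,r'})P^n_{r',r},$$
$$\sum_{n,x,r}\nu^n_{j,x,r}\le M\quad\forall j.$$

Conditionally on the past, any strategy for Problem 1 gives a feasible point, with virtual ages $\min(X_{n,t},j)$. The value of Problem 2 is therefore at most that strategy's conditional expected cost in the window.

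### B. A strategy for Problem 1

Each file independently simulates the solution of Problem 2. It issues a *wish* $v_{n,t}=1$ with probability $\nu/\mu$. A wish resets its virtual age $Y_{n,t}$, whether or not the wish is granted. Simulating a relaxed policy is an idea of [8], and fixed priorities are used in [9], [4]. We add backup downloads that favor the files most likely to be refused.

Let $k=\lceil\sqrt M\rceil$ and $\lambda=N/k$. The strategy $\hat\pi$ draws one uniformly random ranking $1,\dots,N$ of the files. In each slot it does the following.

- It grants up to $M-k$ wishes, starting from the largest rank.
- It makes $k$ independent *backup* draws. Each draw downloads the file of rank $i$ with probability
$$q_i=\frac{\lambda}{(\lambda+i-1)(\lambda+i)}.$$
These numbers sum to less than one, and the draw is otherwise unused.

Let $B_{n,t}\ge X_{n,t}$ be the age that the backups alone would produce.

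**Lemma 1.** *Suppose that, from slot $t_0$ on, the processes $(R_{n,t},v_{n,t})_t$ are independent across files and independent of the ranks and backups, and that $\sum_n\mathbb E v_{n,t}\le M$ for each $t$. Let $\mathcal E_{n,t}$ be the event that file $n$ has a wish in $[t_0,t)$ and that its last such wish was refused. Then*
$$\mathbb E[\omega_n(R_{n,t})(B_{n,t}-1)\mathbf 1_{\mathcal E_{n,t}}]\le250\frac N{M^{3/2}}\,\mathbb E[\omega_n(R_{n,t})].$$
*Moreover, $\mathbb E B_{n,t}^2\le50N^2$.*

**Theorem 1.** *For arbitrary independent popularity chains, $\hat\pi$ uses polynomial memory and polynomial time per slot, and*
$$a_{\hat\pi}\le a^*+275\frac N{M^{3/2}}\bar\omega\le\Big(1+275\frac N{M^{3/2}}\Big)a^*.$$
*With $\lceil2\sqrt{M\ln N}+4\ln N\rceil+1$ additional downloads per slot, a variant of $\hat\pi$ costs at most $(1+2/N)a^*$, where $a^*$ still refers to bandwidth $M$.*

*Proof.* By Section II-A, the average cost of the virtual ages is at most $a^*$. Consider a slot $t$ at position $j$ of its window, and look at the wishes of file $n$ earlier in that window.

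- If the last one was granted, then $X_{n,t}\le Y_{n,t}$.
- If the last one was refused, then $X_{n,t}-Y_{n,t}\le B_{n,t}-1$. Lemma 1 applies conditionally on the offset and on the modes at the start of the window.
- If there was none, then $X_{n,t}-Y_{n,t}\le(B_{n,t}-j)^+$. The variables $j$, $B_{n,t}$ and $R_{n,t}$ are independent, and $j$ is uniform. The excess per request is thus at most $\mathbb E B_{n,t}^2/(2H)\le25/N\le25N/M^{3/2}$.

Summing over $n$ and averaging over $t$ proves the first claim.

In the variant, one download per slot cycles through the files, so $B_{n,t}\le N$. The remaining $M+\delta$ downloads serve wishes, where $\delta\ge2\sqrt{M\ln N}+4\ln N$. Given a file's own trajectory, Chernoff's bound shows that a wish is refused with probability at most $e^{-\delta^2/(2(M+\delta))}\le N^{-2}$. Each of the last two cases then adds at most $1/N$ per request. ∎

## III. Optimality Among Efficient Strategies

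Call a family of strategies *compact* if each one keeps polynomially many bits of memory and, in every slot, computes its downloads and new memory from its old memory and the current modes by a randomized circuit of polynomial size. Finding the circuit may take unlimited time. We count a draw with given rational probabilities as an elementary operation, so $\hat\pi$ is compact. Recall that MA is the analogue of NP with a randomized verifier.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and an integer function $1\le M(N)\le N/2$ computable in time polynomial in $N$. Consider the instances of Problem 1 with $M=M(N)$.*

1. *It is PSPACE-hard to approximate $a^*$ within the factor $1+N^{1-\varepsilon}/M^{3/2}$.*
2. *Unless PSPACE = MA, no compact family achieves this factor, even with $\lfloor N^{-\varepsilon}\sqrt M\rfloor$ additional downloads per slot.*

*The hard instances have independent chains that are constant or periodic with a common period. Their request rates differ by factors polynomial in $N$.*

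Under the stated complexity assumption, Theorems 1 and 2 have the following worst-case consequences.

- For $M=\lfloor N^\gamma\rfloor$ with rational $\gamma>2/3$, the ratio of $\hat\pi$ tends to one. For $\gamma<2/3$, every compact family loses a polynomial factor.
- For $M=1$, round robin has ratio at most $N$, and no compact family has a better exponent.
- For fixed $N/M\ge2$, which is the scaling of [1], the exponent in the error $N^{-1/2}$ cannot be improved uniformly over all chains.
- The additional bandwidth needed to remove the loss is $\sqrt M$, up to factors $N^{\varepsilon}$.

We reduce from deciding whether a quantified Boolean formula $\psi$ is true, through the interactive proof of Shamir and Shen [10], [11]. Interactive proofs have been used for the inapproximability of other stochastic problems [12], [13]. Three features make the cache problem different. Downloads do not influence demand. Bandwidth can be spent on any file at any time. Finally, the files are independent, so the verifier's coins must be extracted from the small fluctuations of the total load.

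### A. A covering game

A *hinge* is a function $(\beta-\alpha\cdot y)^+$ with $\beta\ge0$ and $\alpha\ge0$.

**Definition 1.** A *covering game* is a fixed sequence of steps acting on *items* $j$, whose levels $y_j$ start at zero.

- A *supply step* releases some new items and provides an amount $c$. The player distributes at most $c$ among all items released so far. The amount is either fixed or, in a *random step*, a fresh sample from a law $\mathcal C$ on $[0,1]$.
- A *test step* charges a hinge of the current levels of released items.

The *loss* is the sum of the charges. The player may randomize and use side information, provided that each sample is independent of everything seen before it. A strategy is *prompt* if it gives each supply entirely to the items released in that step. The game has *size at most $Z$* if $Z$ bounds the number of steps, the number of items, the largest possible total supply, and every $\beta$ and $\|\alpha\|_1$.

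Given $d$, put $\delta=1/(40d^3)$. We call $\mathcal C$ *admissible* if
$$\Big|\Pr(c>\tfrac12)-\tfrac12\Big|\le\frac1{4d},\qquad\Pr(\tfrac12<c<\tfrac12+\delta)\le\frac1{8d^2}.\tag{1}$$

**Lemma 2.** *From $\psi$ one can compute integers $|\psi|\le d\le Z\le\mathrm{poly}(|\psi|)$ and then, from the table of any admissible rational law $\mathcal C$, a covering game of size at most $Z$, all in polynomial time, such that:*

- *if $\psi$ is true, a prompt strategy has zero loss with probability at least $1-e^{-d}$;*
- *if $\psi$ is false, every strategy has expected loss at least $1$.*

### B. The cache instance

By padding $\psi$, we assume that $d$ exceeds a sufficiently large constant depending on $\varepsilon$. Set
$$N=Z^{\lceil200/\varepsilon\rceil},\qquad M_0=\min(M,N/Z^{73}),\qquad C=Z^{24}M_0,\qquad s=\lceil\sqrt C\rceil,$$
$$\sigma=2dZ^9s,\qquad\Delta=4ds,\qquad p=Z^{-6}.$$
One unit of supply will correspond to $\sigma$ downloads, and $\Delta$ is a safety margin. We first build a *core* instance with bandwidth $M_0$.

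Time is divided into *frames*, each with one *block* $b$ per step of the game. The block has $h_b=Z^{42}$ slots for a random step and $h_b=Z^{24}$ slots otherwise. Its capacity is $C_b=M_0h_b$. The frame length is $L\le Z^{43}$.

A *pool* contains one group of $Z^{57}M_0$ files for each item, and one group of $Z^{57}M_0$ *filler* files for each block. There are $Q=\lfloor N/(4Z^{58}M_0)\rfloor$ pools, which hold at most $N/2$ files in total. Successive frames use the pools cyclically. A pool therefore rests for
$$\tau=(Q-1)L\ge Z^{14}L$$
slots between its frames. During its frame, its files behave independently as follows.

- At the start of the block that releases item $j$, each file of its group becomes *active* for the rest of the frame. The probability is chosen so that the expected number of active files is $2Z\sigma$.
- At the start of a test block $(\alpha,\beta)$, each active file of item $j$ is *flagged* with probability $p\alpha_j$.
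- At the start of block $b$, each of its fillers is flagged with the same probability. The number $F_b$ of flagged fillers has mean
$$\bar F_b=\begin{cases}C-\Delta-\sigma c&\text{for a fixed supply }c,\\ C_b-\sigma/2&\text{for a random step},\\ C-\Delta+p\sigma\beta-2pZ\sigma\|\alpha\|_1&\text{for a test}.\end{cases}$$

A file flagged in block $b$ has rate $\omega=1$ in the first slot after that block. We call this a *request* of the frame. At all other times its rate is $\omega_0=(NL)^{-2}$. The mode of a file consists of the slot number modulo $QL$ and three bits: active, flagged, requested. These modes form independent Markov chains of polynomial size.

Since $Z\sigma\le2Z^{11}s\le4C/Z$, we have $\bar F_b\in[C_b/2,2C_b]$. A given filler is flagged, or a given item file is activated, with probability at most $\rho=2Z^{-15}$. Also,
$$\Gamma:=\sum_b|C_b-\bar F_b|\le Z\sigma+Z\Delta+2p\sigma Z^3\le Z^{12}s.\tag{2}$$

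For a random step, let $c_b$ be $(C_b-F_b)/\sigma$ clipped to $[0,1]$, and let $\mathcal C$ be its law. The binomial variable $F_b$ has standard deviation at least $\sqrt{C_b}/2$, and $2d\sqrt{C_b}\le\sigma\le4d\sqrt{C_b}$. By the Berry–Esseen theorem, the two left-hand sides in (1) are at most $2Z^{-21}$ and $3.2\,d\delta+4Z^{-21}$. Hence $\mathcal C$ is admissible. It depends only on $d$, $Z$ and $M_0$, so we can tabulate it before constructing the game.

A file's *release* is the start of its own block if it is a filler, and the start of the block releasing its item otherwise. A request is *served* if the file was downloaded between its release in that frame and the request. Let $U$ be the number of unserved requests of a frame.

**Lemma 3.** *In the core instance:*

- *if $\psi$ is true, some strategy has $U=0$ with probability at least $1-2e^{-d}$, while reserving one download in the last slot of the frame;*
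- *if $\psi$ is false, then $\mathbb EU\ge s$ for every strategy and every history before the frame.*

The *truncated cost* charges $\min(\text{age},\tau)$ for each request and nothing else. Let
$$A=\sum_bM_0h_b(h_b+1)/2\le M_0L^2.$$

**Lemma 4.** *In the core instance, padded to at most $N$ files with files of constant rate $\omega_0$:*

1. *if $\psi$ is true, some strategy has expected cost at most $A+Z^{11}Ls$ per frame;*
2. *any strategy with $\mathbb EU\ge s/2$ in every frame has long-run expected truncated cost at least $A+\tau s/8$ per frame;*
3. *deleting one download increases the total truncated cost by at most $2Z\tau$.*

### C. Proof of Theorem 2

Add to the core $M-M_0$ *pinned* files of constant rate $2Z\tau$. Then add files of constant rate $\omega_0$ until there are $N$ files. Put $A'=2Z\tau L(M-M_0)$. If $\psi$ is true, we download the pinned files in every slot and use Lemma 4.1 to get
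$$La^*\le La^\circ:=A'+A+Z^{11}Ls\le A'+2M_0L^2.\tag{3}$$

Now let $\pi$ be any strategy with bandwidth $M+M'$, where $M'\le N^{-\varepsilon}\sqrt M$. Let $\pi_0$ be the core strategy that simulates $\pi$ and keeps only the first $M_0$ downloads of unpinned files in each slot. In a slot where $\pi$ skips $i$ pinned files, $\pi_0$ deletes at most $M'+i$ downloads. Each skipped pinned file costs $\pi$ at least an additional $2Z\tau$ in the next slot, which pays for one deletion by Lemma 4.3. Moreover, $2ZLM'\le s/32$. So if $\pi_0$ has $\mathbb EU\ge s/2$ in every frame, Lemma 4.2 gives
$$La_\pi\ge A'+A+\frac{\tau s}8-\frac{\tau s}{32}\ge La^\circ+\frac{\tau s}{16}.$$

If $M=M_0$, then $A'=0$ and
$$\frac{a_\pi}{a^\circ}-1\ge\frac{(Q-1)s}{32M_0L}\ge Z^{-102}\frac N{M^{3/2}}.$$
If $M>M_0=N/Z^{73}$, then $La^\circ\le3Z\tau LN$ and
$$\frac{a_\pi}{a^\circ}-1\ge\frac s{48ZLN}\ge Z^{-82}N^{-1/2}\ge Z^{-192}\frac N{M^{3/2}}.$$
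Since $N^\varepsilon\ge Z^{200}$, in both cases
$$\mathbb E_{\pi_0}U\ge s/2\text{ in every frame}\quad\Longrightarrow\quad a_\pi>\Big(1+\frac{N^{1-\varepsilon}}{M^{3/2}}\Big)a^\circ,\tag{4}$$
with a margin that does not depend on $\pi$. When $\psi$ is false, the premise of (4) holds for every $\pi$ by Lemma 3. Together with (3), this proves the first claim.

For the second claim, suppose that a compact family achieves the factor. If $\psi$ is true, (3) and (4) show that $\pi_0$ has $\mathbb EU<s/2$ in some frame. The same then holds conditionally on some value of the memory and modes just before that frame. Take as a witness the circuit, this value, and the frame number modulo $Q$.

The verifier simulates the frame repeatedly with fresh randomness, enforcing bandwidth $M_0$. Since $U\le NZ$, polynomially many runs estimate $\mathbb EU$ within $s/8$ with high probability. If $\psi$ is false, every witness gives $\mathbb EU\ge s$ by Lemma 3. A PSPACE-complete problem is therefore in MA. ∎

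## IV. The Relaxation Gap for Ergodic Popularities

Let $a_R$ be the optimal value when the bandwidth constraint holds only in long-run expectation. This is the lower bound used in [1]. A relaxation gap of order $1/\sqrt N$ is known for finite-horizon restless bandits with a proportional budget [5]. The next result covers every $M\le N/4$ in the cache problem.

**Theorem 3.** *Let $M\le N/4$. Over all instances with independent ergodic chains started in steady state,*
$$1+\frac1{100}\frac N{M^{3/2}}\le\sup\frac{a^*}{a_R}\le1+250\frac N{M^{3/2}}.$$
*The lower bound is attained with identical files.*

*Proof.* By [1, Sec. II], $a_R$ is attained by stationary per-file measures $(\mu^n_{x,r},\nu^n_{x,r})$ with total download rate at most $M$. Draw each initial virtual age from $\mu^n$ given the initial mode, and generate wishes with probabilities $\nu^n/\mu^n$. The virtual processes are stationary and independent, and their cost is $a_R$. Grant wishes and draw backups as in Section II-B. With $t_0=1$, we have $X_{n,t}\le Y_{n,t}$ outside $\mathcal E_{n,t}$, so Lemma 1 gives the upper bound.

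For the lower bound, let $m=\lfloor N/(4M)\rfloor$ and $1/\eta=N/M-m-1\ge2m$. An idle file enters mode $0$ with probability $\eta$ per slot, passes through modes $1,\dots,m$, and becomes idle again. Its rate is $1$ in mode $1$ and $\omega_0$ otherwise. Mode $0$ has stationary probability $M/N$. Downloading exactly in mode $0$ shows that $a_R\le M+o(1)$ as $\omega_0\to0$.

Under the hard constraint, let $x$ be the expected number per slot, over a long horizon, of files in mode $0$ that are not downloaded. Let $S=\mathrm{Bin}(N,M/N)-M$, whose variance is $v\ge3M/4$. Hölder's inequality gives
$$x\ge\tfrac12\mathbb E|S|\ge\frac{v^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\frac{v^{3/2}}{2(3v^2+v)^{1/2}}\ge\frac{\sqrt M}5.$$
On average $M-x$ downloads per slot occur in mode $0$, so at most $x$ occur elsewhere. Each of the latter is followed within $m$ slots by at most one visit to mode $0$, and by one with probability at most $\eta m\le\frac12$. Up to boundary terms, at least $x/2$ requests per slot therefore have age at least $m+1$. Thus
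$$a^*\ge M+m\sqrt M/10\ge M\big(1+N/(80M^{3/2})\big),$$
and it remains to take $\omega_0$ small. ∎

## V. Conclusion

For independent Markov popularities and $M\le N/2$, the best worst-case relative error of an efficient updating strategy is $N/M^{3/2}$ up to a factor $N^\varepsilon$, unless PSPACE = MA. For ergodic chains, the worst-case error of the Lagrangian bound has exactly this order. The hardness proof needs a common periodic clock and large popularity swings. It does not determine the approximability of instances that lack either feature.

## Appendix

### A. Proof of Lemma 1

Condition on the rank $i$ of file $n$ and on its modes and wishes. Put $x=(i-1)/\lambda$. In each slot the file receives a backup with probability $g=1-(1-q_i)^k\ge kq_i/(1+kq_i)$. So $B_{n,t}$ is dominated by a geometric variable, and
$$\mathbb E[B_{n,t}-1]\le\frac1{kq_i}\le\frac N{k^2}(1+x)(2+x).$$
Also $1/(kq_i)\le4N$, which gives $\mathbb EB_{n,t}^2\le2/g^2\le50N^2$.

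Under our conditioning, the slot of the last wish is fixed. Let $p_m$ be the probability that file $m$ wishes in that slot, and let $S$ count the wishes of higher rank. The higher ranks form a uniform $(N-i)$-subset of the other files. Maclaurin's inequality, applied to the numbers $1+p_m(e^z-1)$, gives
$$\mathbb Ee^{zS}\le\exp\big(\bar S(e^z-1)\big)\quad(z\ge0),\qquad\bar S=M\frac{N-i}{N-1}.$$
Hence $\Pr(S\ge\bar S+y)\le e^{-y^2/(2(\bar S+y))}$ for $y>0$.

A refusal requires $S\ge M-k$. Since $M\le k^2\le2M$, we have $M-k-\bar S\ge Mx/k-k\ge k(x-2)/2$. The refusal probability is thus at most $e^{-((x-2)^+)^2/8}$. Given $i$, the refusal is independent of $B_{n,t}$.

Finally, $\lfloor x\rfloor$ takes any given value with probability at most $2/k$. Averaging over the rank gives the factor
$$\frac{2N}{k^3}\sum_{j\ge0}(j+2)(j+3)e^{-((j-2)^+)^2/8}\le250\frac N{M^{3/2}},$$
because the series is smaller than $125$. ∎

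### B. A linear form of the interactive proof

**Lemma 5.** *From $\psi$ one can compute in polynomial time an integer $d\ge|\psi|$, a set $I\subseteq\{1,\dots,d\}$, and a sum of hinges $V(x,\bar x)$, all with polynomially bounded integer data, having the following property. A player chooses $x_1,\dots,x_d\in[0,1]$ in order. For $i\in I$, it sees a bit $\zeta_i$ just before choosing $x_i$. Each bit is independent of the past, with $|\Pr(\zeta_i=1)-\frac12|\le1/(4d)$. Then*
$$V(x,1-x)+\sum_{i\in I}|x_i-\zeta_i|\tag{5}$$
*can be made identically zero if $\psi$ is true, and has mean at least $1/(2d)$ under every strategy if $\psi$ is false.*

*Proof.* We may assume that $\psi$ has a CNF matrix in which each variable occurs at most three times. To arrange this, replace the occurrences of a variable by fresh innermost existential variables, tied to it by a cycle of implications.

We use Shen's protocol [11] over a field of characteristic two and size $q$. The verifier holds a claim, initially $1$. In each of $O(|\psi|^2)$ rounds, the prover sends a polynomial $g$ of degree at most three. Depending on the round, the verifier checks that the claim equals
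$$g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad\text{or}\qquad(1-r')g(0)+r'g(1),$$
where $r'$ is a specified earlier challenge. It then announces a uniform challenge $r$ and replaces the claim by $g(r)$. At the end it compares the claim with the arithmetized matrix, evaluated at specified challenges. A true formula can always be made to pass. A false one passes with probability at most $3\cdot(\text{number of rounds})/q$, which is at most $1/4$ for a polynomially large $q$.

If the verifier rereads challenge bits when it needs them, it stores only a constant number of field elements. Its configurations thus form a layered graph of polynomial size, with a source in the first layer. In a *choice layer*, the outgoing edges of a node are the prover's options, or a single deterministic move. In a *read layer*, each node has two outgoing edges, labelled by the values of one specified challenge bit. Rejecting nodes have no outgoing edge. Acceptance means reaching the last layer.

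Introduce a variable $x_e$ for each edge, in layer order. For each challenge bit, insert a variable $x_i$, $i\in I$, just before the first layer that reads it. Add dummy variables so that $d$ exceeds both $|\psi|$ and the number of layers. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the flows $\sum x_e$ into and out of a node $u$, with $\mathrm{in}(\text{source})=1$. Define $V$ as the sum of:

- $(\mathrm{in}(u)-\mathrm{out}(u))^+$ for each node outside the last layer;
- $(f_1-x_i)^++(f_0-\bar x_i)^+$ for each layer reading bit $i$, where $f_0$ and $f_1$ are the flows on its edges labelled $0$ and $1$.

Writing each variable that has a positive sign as $1-\bar x_e$ turns these terms into hinges.

If $\psi$ is true, set $x_i=\zeta_i$ and send unit flow along the honest prover's path.

If $\psi$ is false, take any strategy. Run a walk from the source that leaves $u$ along $e$ with probability $x_e/\max(\mathrm{in}(u),\mathrm{out}(u))$ and otherwise stops. Given the play, induction shows that it uses $e$ with probability at most $x_e$. It therefore stops at $u$ with probability at most $(\mathrm{in}(u)-\mathrm{out}(u))^+$. So the probability that it stops early or follows a wrong label is at most $V+d\sum_i|x_i-\zeta_i|$.

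The walk selects each message before the next challenge is revealed, and hence defines a prover. With fair bits a prover is accepted with probability at most $1/4$, and the bias adds at most $|I|/(4d)\le1/4$. Thus $d$ times the mean of (5) is at least $1/2$. ∎

### C. Proof of Lemma 2

*Step 1: a gap in expectation.* For $i=1,\dots,d$, create a supply step of amount $1$ that releases two items, with levels $x_i$ and $\bar x_i$. If $i\in I$, precede it by a random step of amount $c_i$ that releases one item, with level $z_i$. There are $S\le2d$ steps. Let $t(j)$ be the step that releases item $j$. Define
$$G_0(y)=V(x,\bar x)+\sum_{i\in I}\Big[\frac2\delta\big(\tfrac12+\delta-\delta\bar x_i-z_i\big)^++(1-x_i)^+\Big],$$
$$G(y)=G_0(y)+\Lambda\Big(S^2-\sum_jt(j)y_j\Big)^+,$$
where $\Lambda$ is the sum of all coefficients in the hinges of $G_0$. Within these $S$ steps, the last bracket is never negative.

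Redirecting an amount $e$ from an old item to a newly released one raises $G_0$ by at most $\Lambda e$ and lowers the last term by at least $\Lambda e$. Using leftover supply cannot raise $G$. Prompt strategies therefore suffice to minimize $\mathbb EG$.

Under a prompt strategy, $\bar x=1-x$ and $z_i=c_i$, and the last term of $G$ does not depend on the decisions. The summand for $i\in I$ becomes $\theta(c_i,x_i)$, where
$$\theta(c,x)=\tfrac2\delta(\tfrac12+\delta x-c)^++1-x.$$
Put $\zeta=\mathbf 1\{c>\frac12\}$. Checking the three ranges of $c$ gives
$$\theta(c,x)\ge\theta(c,\zeta)+|x-\zeta|-2\cdot\mathbf 1\{\tfrac12<c<\tfrac12+\delta\}.$$

Let $\ell$ be $|I|\,\mathbb E\theta(c,\zeta)$ plus the mean of the last term of $G$ under prompt play. This number is computable from $\mathcal C$. By Lemma 5 and (1), a prompt strategy attains $\mathbb EG=\ell$ if $\psi$ is true. If $\psi$ is false, every strategy has
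$$\mathbb EG\ge\ell+\frac1{2d}-\frac{2d}{8d^2}=\ell+\frac1{4d}.$$

*Step 2: amplification.* Write $G(y)=\sum_{i=1}^m(\beta_i-\alpha_i\cdot y)^+$. Let $D\ge4d$ be a polynomially bounded integer exceeding $\sum_i(\beta_i+\|\alpha_i\|_1)$. Then $0\le G\le D$ and $\ell\le D$, and $G$ is $D$-Lipschitz in the $1$-norm. Put $W=4D^2$ and $K=2D^5$.

The game has $K$ rounds, each on fresh items. A round consists of:

- the $S$ steps above;
- a supply step of amount $2WD$, releasing items with levels $w_0,w_1,\dots,w_m$;
- the test $(2WD-\sum_{i=0}^mw_i)^+$;
- the tests $(\beta_i-\alpha_i\cdot y-w_i/W)^+$ for $i=1,\dots,m$.

After the last round comes the test
$$\Big(KW\big(2D-\ell-\tfrac1{2D}\big)-\sum_{\text{rounds}}w_0\Big)^+.\tag{6}$$
The size of this game has a polynomial bound $Z$ that does not depend on $\mathcal C$.

Suppose that $\psi$ is true. In each round, play as in Step 1 and set $w_i=W(\beta_i-\alpha_i\cdot y)^+$ and $w_0=W(2D-G)$. All tests inside the rounds are zero. Test (6) is zero unless the average of $K$ independent copies of $G$ exceeds $\ell+1/(2D)$. By Hoeffding's inequality, this has probability at most $e^{-K/(2D^4)}\le e^{-d}$.

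Suppose that $\psi$ is false. Let $\lambda_\kappa$ be the loss in round $\kappa$, and let $y^\circ$ be the levels of its items after its first $S$ steps. The part of the large supply that does not go to $w_0,\dots,w_m$ equals the charge of the round's first test. Hence
$$G(y^\circ)\le D\lambda_\kappa+\frac1W\sum_{i\ge1}w_i.$$
By Step 1, $\mathbb E\sum_{i\ge1}w_i\ge W(\ell+1/D-D\,\mathbb E\lambda_\kappa)$.

The total supply is at most $K(D+2WD)$, and whatever goes to the items $w_i$ with $i\ge1$ is unavailable to the items $w_0$. The mean of (6) is therefore at least
$$K\Big(\frac W{2D}-D\Big)-WD\sum_\kappa\mathbb E\lambda_\kappa=KD-WD\sum_\kappa\mathbb E\lambda_\kappa.$$
It follows that the expected total loss is at least $K/W\ge1$. ∎

### D. Proof of Lemma 3

We use Bernstein's inequality in the following form. If $S$ is a sum of independent Bernoulli variables and $v\ge\max(\mathbb ES,d^2)$, then
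$$\Pr(|S-\mathbb ES|\ge d\sqrt v)\le2e^{-d^2/3}.\tag{7}$$
Let $J_b$ be the total number of files flagged in block $b$. It is such a sum, and for a test
$$\mathbb EJ_b=C-\Delta+p\sigma\beta\le2C.\tag{8}$$

*Suppose that $\psi$ is true.* Follow the prompt strategy of Lemma 2, with samples $c_b$. In a supply block, download the flagged fillers and $\lfloor\sigma y_j\rfloor$ active files of each new item $j$. In a test block, download the flagged files that are not yet served. If this ever becomes impossible, abandon the frame.

Apply (7) successively, at most $3Z$ times. Outside an event of probability $e^{-d}+6Ze^{-d^2/3}\le2e^{-d}$, the game has zero loss and the following statements hold.

- Each item has at least $Z\sigma$ active files.
- In a fixed supply block, $F_b\le C-\sigma c$.
- In a random block there is no clipping, so $C_b-F_b=\sigma c_b$.
- In a test block, $J_b\le\mathbb EJ_b+d\sqrt{2C}$.
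- In a test block, at least $p\sigma\beta-1-d\sqrt{2C}$ flagged files were already downloaded in supply blocks. Indeed, the conditional mean of this number is $p\sum_j\alpha_j\lfloor\sigma y_j\rfloor\in[p\sigma\beta-1,2C]$.

The supply blocks are then feasible. By (8), a test block needs at most $C-\Delta+1+2d\sqrt{2C}\le C-1$ downloads. The last block is a test, so it leaves room for the reserved download.

*Suppose that $\psi$ is false.* Let $U_b$ count the unserved requests of block $b$. Let $u_b$ count the active files downloaded in block $b$ for the first time since their release. Write $c_b$ for the supply of step $b$, with $c_b=0$ for a test, and put $e_b=(u_b-\sigma c_b)^+$. At least $F_b-U_b$ downloads go to fillers, so
$$e_b\le U_b+(C_b-F_b-\sigma c_b)^+.$$
For a random step, the mean of the last term is at most $2C_be^{-d^2/3}\le1$. For any other step it is at most $\Delta+2s+2p\sigma Z^2$. Since $\Delta+2s\le6Zs$,
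$$\sum_b\mathbb Ee_b\le\mathbb EU+6Z^2s+2p\sigma Z^3.\tag{9}$$

Let $\sigma y_j$ be the number of active files of item $j$ downloaded so far since their release. Let $\mathcal H$ be the history just before a test block $b$. Among these files, the conditional expected number flagged is $p\sigma\,\alpha\cdot y$. At most $C$ further requests can be served in the block, so
$$\mathbb E[U_b\mid\mathcal H]\ge\mathbb E[J_b\mid\mathcal H]-C-p\sigma\,\alpha\cdot y.$$
Use (8) and $\mathbb E\big|\mathbb E[J_b\mid\mathcal H]-\mathbb EJ_b\big|\le\sqrt{\operatorname{Var}J_b}\le2s$. This gives
$$p\sigma\,\mathbb E(\beta-\alpha\cdot y)^+\le\mathbb EU_b+6Zs.\tag{10}$$

We obtain a strategy for the covering game by copying the increments of $y$ in each step, scaled down if necessary to total $c_b$. It is a valid strategy because each random count $F_b$ is independent of the past. Its levels differ from $y$ by at most $\sum_be_b/\sigma$ in the $1$-norm, and its expected loss is at least $1$. There are at most $Z$ tests, with coefficients at most $Z$. Hence (9) and (10) yield
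$$p\sigma\le\mathbb EU+6Z^2s+pZ^2\big(\mathbb EU+6Z^2s+2p\sigma Z^3\big)\le2\,\mathbb EU+12Z^2s+\frac{2p\sigma}Z.$$
Since $p\sigma=2dZ^3s$, we conclude that $\mathbb EU\ge s$. ∎

### E. Proof of Lemma 4

*Part 1.* Use the strategy of Lemma 3, and let the reserved download cycle through all files. No age then exceeds $NL$, so the rates $\omega_0$ cost at most $1$ per frame. Abandoned frames contribute at most $2e^{-d}\cdot NZ\cdot NL\le1$ in expectation.

In any other frame, each flagged filler is downloaded in its own block, at most $M_0$ per slot. The fillers therefore cost at most $A$. Item files have at most $2p\sigma Z^3\le\sigma$ expected requests, each at an age of at most $L$. The total is at most $A+L\sigma+2\le A+Z^{11}Ls$.

*Part 2.* Ignore the first $Q$ frames. Call a download *early* if it occurs after the end of the file's previous frame and before its next release. An unserved request has age at least $\tau$ unless its file had an early download.

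Early downloads precede the draw made at the release, and a file has at most $Z$ requests per frame. So the expected number of requests whose file had an early download is at most $Z\rho$ times the expected number of early downloads. Downloads that serve fillers are not early. All other downloads number at most $\Gamma+\mathbb EU$ per frame in expectation.

Let $\bar U\ge s/2$ be the average of $\mathbb EU$ over a long run of frames. By (2), up to a vanishing boundary term, the expected number of requests per frame with age at least $\tau$ is at least
$$\bar U-Z\rho(\Gamma+\bar U)\ge s/4.$$

Among the $J_b$ requests of block $b$, at most $M_0$ have any given age below $h_b$. Therefore
$$\sum\min(\text{age},h_b)\ge h_bJ_b-M_0\frac{h_b(h_b-1)}2=M_0\frac{h_b(h_b+1)}2-h_b(C_b-J_b).$$
Since $J_b\ge F_b$, these sums have expected total at least $A-L\Gamma$ per frame. Each request with age at least $\tau$ adds at least $\tau-L$ more. The truncated cost per frame is thus at least
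$$A-Z^{12}Ls+(\tau-L)s/4\ge A+\tau s/8.$$

*Part 3.* Deleting a download affects only the requests for that file in the next $\tau$ slots. These belong to at most two of its frames, so there are at most $2Z$ of them. Each truncated age rises by at most $\tau$. ∎
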